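# Optimal Regret for Proper Prediction with Discrete Exponential Families Beyond Compactness

Claude

*Autonomous unpublished manuscript*

## Abstract

In online density estimation, a *proper* learner predicts each outcome with a member of the model it competes against. For general exponential families, such learners are known to achieve logarithmic regret only when the parameter estimates stay in a compact set. We remove this assumption and determine, up to constant factors, the minimax regret of every exponential family on a finite set. It is governed by a polyhedral invariant $\kappa\ge1$: the regret is $\Theta(\log T)$ if $\kappa=1$, and $\Theta(T^{(\kappa-1)/(2\kappa-1)})$ otherwise. One parameter-free algorithm attains all of these rates. We also determine the minimax excess risk under misspecification and the regret of the classical maximum likelihood rule, which is polynomially suboptimal whenever $\kappa>1$. In particular, a discrete graphical model admits logarithmic regret if and only if its graph is chordal, and otherwise forces regret $\Omega(T^{1/3})$. The upper bounds use Hoffman's bound to obtain a growth inequality that holds uniformly over the whole parameter space.

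## 1 Introduction

A standard way to predict a sequence with a parametric model is to fit the model to the past and predict with the fitted distribution. Azoury and Warmuth [2] studied this rule for exponential families, on arbitrary sequences and under the logarithmic loss. They obtained $O(\log T)$ regret for particular families, such as the Bernoulli and the Gaussian. The rule is *proper*, meaning that each prediction belongs to the model. This matters when the model itself is the desired output, as with a graphical model whose conditional independences are to be used later.

For general families, the known logarithmic bounds require the estimates to remain in a compact part of the parameter space [17]. The learner cannot enforce this condition on the data, and it fails when some outcomes are much rarer than others. Even for i.i.d. data, the coefficient of $\log T$ is a ratio between the variance of the data and the variance of the model [10, 11], and nothing bounds this ratio in advance. To our knowledge, the unrestricted rate has been open even for the Ising model on three spins. We therefore ask:

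> *Which discrete exponential families admit proper prediction with logarithmic regret on all sequences, and what is the optimal regret for the others?*

We answer both parts for every exponential family on a finite set. The answer depends on the position of the sufficient statistics in their convex hull, through a single number that we call the *spanning index*.

Our starting point is an idea of Garber [8]. He showed that for losses of the form $g(\mathbf{C}\mathbf{x})$, Hoffman's bound [15] turns the curvature of $g$ into a growth inequality that can replace strong convexity in a regret analysis. His result requires all losses to be uniformly curved along one common subspace. The negative log-likelihood has the same composite form, but its curvature in the coordinate of an outcome is the fitted count of that outcome. These counts can differ by powers of $T$, so every scale has its own curved subspace. One Hoffman constant nevertheless serves all scales. What remains is to decide which scale controls a given outcome, and the spanning index answers this exactly.

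The closest earlier lower bounds are those of Hazan, Koren and Levy [14] for proper logistic regression, which answered a question of McMahan and Streeter [19]. We borrow their mechanism, in which frequent outcomes push the optimum into a region where rare outcomes contribute noise but little curvature. Their feature vectors are chosen as a function of the horizon or the parameter radius. Here the family is fixed and arbitrary, and the upper and lower bounds match for each family separately.

## 2 Preliminaries

Throughout, $\mathcal X$ is a set of $N$ outcomes, and $V\subseteq\mathbb R^{\mathcal X}$ is a linear space containing the constants and at least one non-constant function. Operations such as $\ln$ and $\exp$ act entrywise. We write $|w|=\sum_z w(z)$, and $e_x$ for the indicator of $x$. Orthogonality refers to the standard inner product.

The letters $c,C$ denote positive constants that may change from line to line. They, and all asymptotic notation, depend only on $V$ and on the fixed parameters $\alpha$ and $B$ where these appear.

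### 2.1 Exponential family preliminaries

The exponential family whose sufficient statistics span $V$ is
$$\mathcal E=\{p>0:\ |p|=1,\ \ln p\in V\}.$$
For weights $w\ge0$, let $\Lambda(w)=\sup_{p\in\mathcal E}\langle w,\ln p\rangle$. The function $\Lambda$ is non-positive, convex, positively homogeneous, lower semicontinuous, and non-increasing in each coordinate.

If $w>0$, the strictly concave function $v\mapsto\langle w,v\rangle-|e^v|$ has a unique maximizer $\ln\mu_w$ on $V$. The *fitted counts* $\mu_w$ satisfy the likelihood equations
$$\ln\mu_w\in V,\qquad \mu_w-w\in V^\perp. \tag{1}$$
Hence $|\mu_w|=|w|$ and $p_w:=\mu_w/|w|\in\mathcal E$. For every $p\in\mathcal E$ we have $\langle w,\ln p_w-\ln p\rangle=|w|\,\mathrm{KL}(p_w\|p)$. Thus $p_w$ is the maximum likelihood estimate, and $\Lambda(w)=\langle w,\ln p_w\rangle$.

Let $q$ be a random member of $\mathcal E$ with bounded logarithm. Its *geometric mean* $\bar q\propto\exp(\mathbb E\ln q)$ belongs to $\mathcal E$. By Jensen's inequality the normalizing constant is at most one, so
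$$\ln\bar q\ \ge\ \mathbb E\ln q. \tag{2}$$

We also use the squared Hellinger distance $\mathrm{hel}^2(p,q)=\sum_z(\sqrt{p(z)}-\sqrt{q(z)})^2$. It is subadditive over products and satisfies $\mathrm{TV}^2\le\mathrm{hel}^2\le\mathrm{KL}$.

### 2.2 Online density estimation preliminaries

On round $t$, a proper learner chooses $p_t\in\mathcal E$, observes $x_t\in\mathcal X$, and pays $-\ln p_t(x_t)$. With $n_t=\sum_{s\le t}e_{x_s}$, its regret against the entire family is
$$\mathrm{regret}_T=\Lambda(n_T)-\sum_{t=1}^T\ln p_t(x_t).$$
The *minimax regret* is the infimum, over possibly randomized proper learners, of the largest expected regret on a sequence.

In the statistical version, the data are i.i.d. from an arbitrary distribution $P$ on $\mathcal X$, and
$$\mathrm{excess}(p;P)=\Lambda(P)-\langle P,\ln p\rangle .$$
The *minimax excess risk* is the infimum, over $\mathcal E$-valued estimators using $T$ samples, of the supremum over $P$ of the expected excess. For such data $\mathbb E\Lambda(n_T)\ge T\Lambda(P)$, and so
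$$\sum_{t=1}^T\mathbb E\,\mathrm{excess}(p_t;P)\le\mathbb E\,\mathrm{regret}_T. \tag{3}$$

The *maximum likelihood rule* with a fixed vector of pseudo-counts $\alpha>0$ plays $p_t=p_{n_{t-1}+\alpha}$. Our algorithm perturbs each count on the scale of its square root.

> **Algorithm 1** (Perturbed Maximum Likelihood)
>
> Let $U(z)$, $z\in\mathcal X$, be independent and uniform on $[-\frac12,\frac12]$. For $t=1,2,\dots$:
>
> 1. Set $W_{t-1}(z)=n_{t-1}(z)+1+U(z)\sqrt{n_{t-1}(z)+1}$ for all $z$.
> 2. Play the geometric mean $p_t\propto\exp(\mathbb E_U\ln p_{W_{t-1}})$.

This algorithm is deterministic. Our proof also covers, in expectation, the version that draws $U$ once and plays $p_{W_{t-1}}$, which needs one maximum likelihood fit per round. Perturbing the leader goes back to [12, 16], and data-dependent perturbations of this scale appear in [5]. The analysis through a smoothed potential follows [1].

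### 2.3 Hoffman's bound and the spanning index

**Definition 1.** For $S\subseteq\mathcal X$, let
$$\begin{aligned}
\mathrm{aff}(S)&=\{x:\ v(x)=0\text{ for every }v\in V\text{ vanishing on }S\},\\
\mathrm{face}(S)&=\{x:\ v(x)=0\text{ for every non-negative }v\in V\text{ vanishing on }S\}.
\end{aligned}$$
A *face* is the zero set of a non-negative member of $V$.

Summing one witness for each excluded point shows that $\mathrm{face}(S)$ is a face. If outcomes are identified with their sufficient statistics, then $\mathrm{aff}(S)$ consists of the outcomes in the affine hull of $S$. Likewise, $\mathrm{face}(S)$ consists of those in the smallest face of the polytope $\mathrm{conv}(\mathcal X)$ that contains $S$ (see [9] on facial sets).

**Definition 2.** The *spanning index* $\kappa=\kappa(V)$ is the least $K\ge1$ such that
$$\mathrm{face}\{v\le1\}\subseteq\mathrm{aff}\{v\le K\}\qquad\text{for every non-negative }v\in V.$$

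Rescaling gives, for all non-negative $v\in V$ and all $L>0$,
$$\mathrm{face}\{v\le L\}\subseteq\mathrm{aff}\{v\le\kappa L\}. \tag{4}$$

The next two lemmas are proved in the appendix.

**Lemma 1.** *The spanning index exists, and is the largest value among finitely many linear programs. There is a non-negative $v\in V$ with $\mathrm{face}\{v\le1\}\not\subseteq\mathrm{aff}\{v<\kappa\}$.*

**Lemma 2** (Hoffman constant of the family). *There is $H\ge1$, depending only on $V$, with the following properties.*

1. *If $v\in V$ and $x\in\mathrm{aff}(S)$, then $|v(x)|\le H\max_{z\in S}|v(z)|$.*
2. *If $\ln\mu,\ln\mu'\in V$ and $\mu'-\mu-y\in V^\perp$, then $\|\mu'-\mu\|_\infty\le H\|y\|_\infty$.*
3. *If $w>0$ and $x\in\mathcal X$, then $x\in\mathrm{face}\{\mu_w\ge w(x)/H\}$.*

All of our upper bounds rest on the following lemma. Its proof shows that the likelihood has exponential, rather than merely quadratic, growth. This is what keeps extra logarithmic factors out of the final rates.

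**Lemma 3** (stability without compactness). *Let $w>0$ and $x\in\mathcal X$, and write $k=w(x)$ and $M=|w|$.*

1. $-\ln p_w(x)\le H\kappa\ln(HM/k)$.
2. *The function $\Delta\mapsto p_{w+\Delta e_x}(x)$ is non-decreasing. For each fixed $B>0$ and all $0\le\Delta\le Bk$,*
$$\ln p_{w+\Delta e_x}(x)-\ln p_w(x)\le C\ln\left(1+\Delta M^{\kappa-1}k^{-\kappa}\right).$$

*Proof.* Let $\mu=\mu_w$ and $S=\{\mu\ge k/H\}$, so that $x\in\mathrm{face}(S)$ by Lemma 2(3). The function $-\ln p_w\in V$ is non-negative, and is at most $\ln(HM/k)$ on $S$. Eq. (4) and Lemma 2(1) give the first part.

For the second part, let $w'=w+\Delta e_x$ with $\Delta>0$. Optimality gives
$$\langle w',\ln p_{w'}-\ln p_w\rangle\ge0\ge\langle w,\ln p_{w'}-\ln p_w\rangle,$$
and subtracting proves monotonicity.

Assume first that $\Delta\le k/(2H^2)$. Put $\mu'=\mu_{w'}$, $\delta=\ln\mu'-\ln\mu\in V$ and $\nu=\sqrt{\mu\mu'}$. By Eq. (1),
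$$\Delta\,\delta(x)=\langle\mu'-\mu,\delta\rangle=\sum_z2\nu(z)\,|\delta(z)|\sinh\frac{|\delta(z)|}2. \tag{5}$$
In particular, $\delta(x)\ge0$.

Lemma 2(2) gives $\|\mu'-\mu\|_\infty\le H\Delta\le k/(2H)$, so $\nu\ge k/(2H)$ on $S$. Also $\nu\le2M$ everywhere. Thus $\ln(2M/\nu)$ is a non-negative member of $V$ that is at most $\ln(4HM/k)$ on $S$. Eq. (4) yields
$$x\in\mathrm{aff}\{\nu\ge m\},\qquad m:=2M\left(\frac{k}{4HM}\right)^{\kappa}.$$

By Lemma 2(1), some $z$ has $\nu(z)\ge m$ and $|\delta(z)|\ge\delta(x)/H$. Keeping only this term in Eq. (5) gives the growth inequality
$$2\sinh\frac{\delta(x)}{2H}\le\frac{H\Delta}{m},$$
which is trivial if $\delta(x)=0$. Since $2\sinh s\ge e^s-1$ for $s\ge0$, and $|w'|\ge|w|$, we obtain
$$\ln p_{w'}(x)-\ln p_w(x)\le\delta(x)\le2H\ln(1+H\Delta/m).$$

For general $\Delta\le Bk$, split the increment into $\lceil2H^2B\rceil$ equal pieces. Before each piece, the weight of $x$ is at least $k$ and the total weight is at most $(1+B)M$. Sum the resulting bounds and use $\ln(1+Cs)\le C\ln(1+s)$ for $C\ge1$. ∎

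## 3 Informal Statement of Results and Examples

### 3.1 Optimal regret without compactness

Suppose an outcome has appeared $k$ times in $T$ rounds. By Lemma 3, the curvature that stabilizes its log-probability is at least of order $T(k/T)^\kappa$. If $\kappa=1$, this is proportional to $k$, as in strongly convex problems, and the regret is logarithmic.

If $\kappa>1$, the curvature may stay below the sampling noise $\sqrt k$ until $k\approx T^{(2\kappa-2)/(2\kappa-1)}$. The minimax regret is the square root of this threshold. The maximum likelihood rule does worse, because it can lose a constant on every appearance until the curvature reaches one, at $k\approx T^{1-1/\kappa}$.

These results concern a fixed family as $T$ grows. The constants involve $N$ and $H$ and may be large, and we do not claim optimal dependence on the dimension.

### 3.2 Examples of models

The following values are derived in Section 4.1. All rates are tight up to constant factors.

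| Model | $\kappa$ | Minimax regret | Regret of maximum likelihood | Minimax excess risk |
|---|---|---|---|---|
| Chordal graphical model | $1$ | $\log T$ | $\log T$ | $T^{-1}$ |
| Ising model on a triangle | $2$ | $T^{1/3}$ | $T^{1/2}$ | $T^{-2/3}$ |
| Four bits, all interactions of order at most three | $4$ | $T^{3/7}$ | $T^{3/4}$ | $T^{-4/7}$ |

**Graphical models.** Every non-chordal graph has $\kappa\ge2$. Hence no graphical model has a minimax regret strictly between $\log T$ and $T^{1/3}$.

**Ising models.** An Ising model with external fields admits logarithmic regret exactly when its graph is a forest. On complete graphs of growing size, the minimax exponent tends to $1/2$, and the exponent of the maximum likelihood rule tends to $1$.

### 3.3 Connection with exp-concavity and improper prediction

Against natural parameters of norm at most $D$, Online Gradient Descent [24] has regret $O(D\sqrt T)$. The logarithmic bounds of [13] carry a factor $e^{O(D)}$, because the Hessian of the loss is a covariance matrix that can be exponentially small in $D$.

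As a function of the distribution, the logarithmic loss is exp-concave. Mixture predictions exploit this, but they generally leave $\mathcal E$. Improper prediction is how [4, 7, 20] avoid the lower bounds of [14]. In our setting, Laplace's add-one rule on $\mathcal X$ is already an improper learner with regret $O(\log T)$. The spanning index therefore identifies exactly when properness has a polynomial cost.

## 4 Minimax Rates Without Compactness

**Theorem 1** (Master Theorem). *Let $\mathcal E$ be an exponential family on a finite set, with spanning index $\kappa$. The following hold as $T\to\infty$.*

1. *The minimax regret is $\Theta(\log T)$ if $\kappa=1$, and $\Theta\big(T^{(\kappa-1)/(2\kappa-1)}\big)$ if $\kappa>1$. Algorithm 1 attains this bound on every sequence.*
2. *The minimax excess risk is $\Theta\big(T^{-\kappa/(2\kappa-1)}\big)$.*
3. *For every fixed $\alpha>0$, the worst-case regret of the maximum likelihood rule is $\Theta(\log T)$ if $\kappa=1$, and $\Theta\big(T^{1-1/\kappa}\big)$ if $\kappa>1$.*

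The proof uses two more lemmas. The first shows that pseudo-counts are cheap, even when the best parameter in hindsight is infinite.

**Lemma 4** (cost of pseudo-counts). *Fix $\alpha>0$. If $n\ge0$, $|n|\le T$ and $T\ge2$, then $0\le\Lambda(n)-\Lambda(n+\alpha)\le C\ln T$.*

*Proof.* The first inequality is the monotonicity of $\Lambda$. Let $w_j=n+2^{-j}\alpha$. For $j\ge1$, Lemma 3(1) gives
$$\Lambda(w_{j-1})\ge\langle w_{j-1},\ln p_{w_j}\rangle=\Lambda(w_j)+2^{-j}\langle\alpha,\ln p_{w_j}\rangle\ge\Lambda(w_j)-C2^{-j}(j+\ln T).$$
Sum over $j$ and use $\Lambda(n)\le\liminf_j\Lambda(w_j)$. ∎

The second lemma constructs two distributions that are much closer to each other than their best approximations in $\mathcal E$ are.

**Lemma 5** (from the spanning index to a hard pair). *Suppose $\kappa>1$. There are $x\in\mathcal X$ and $h\in V$ with $h(x)=1$ such that, for all sufficiently small $\varepsilon>0$, there exist $q_0,q_1\in\mathcal E$ and distributions $P_0,P_1$ satisfying:*

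1. *$P_i-q_i\in V^\perp$ for $i=0,1$;*
2. *$\mathrm{hel}^2(q_0,q_1)\ge c\varepsilon^\kappa$ and $\mathrm{hel}^2(P_0,P_1)\le C\varepsilon^{2\kappa-1}$;*
3. *$P_0(x)\ge c\varepsilon$, and $q_0(z)\le\varepsilon^\kappa$ whenever $h(z)\ne0$.*

*Proof.* Take $v$ from Lemma 1, and fix the sets
$$S=\{v\le1\},\qquad F=\{v<\kappa\},\qquad G=\mathrm{face}(S).$$
Choose $x\in G\setminus\mathrm{aff}(F)$, and $h\in V$ that vanishes on $F$ and has $h(x)=1$. Let $u\in V$ be non-negative with zero set $G$. Note that $S\subseteq F\cap G$, and that $S\neq\emptyset$ because $G\ne\emptyset$.

Let $v_0=\min v\in[0,1]$, and replace $v$ by $\kappa(v-v_0)/(\kappa-v_0)$. The new function is non-negative, vanishes somewhere on $S$, is at most $1$ on $S$, and is at least $\kappa$ outside $F$.

*The two members of the family.* Choose $s\ge0$ such that
$$\max_{z\in G\setminus F}\varepsilon^{v(z)}e^{sh(z)}=4\varepsilon^\kappa,$$
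and let $z^*$ attain the maximum. Such an $s$ exists because the left side is at most $\varepsilon^\kappa$ at $s=0$, and its $x$ term tends to infinity. Define
$$\mu_0=\varepsilon^ve^{-Ru},\qquad\mu_1=\mu_0e^{sh},$$
with $R$ so large that both are at most $\varepsilon^{2\kappa}$ outside $G$.

These vectors agree on $F\cap G$ and are at most $4\varepsilon^\kappa$ elsewhere. For small $\varepsilon$, their sums $Z_i=|\mu_i|$ therefore lie in $[1,N]$ and differ by at most $4N\varepsilon^\kappa$. The distributions $q_i=\mu_i/Z_i\in\mathcal E$ satisfy
$$q_i\ge\varepsilon/N\text{ on }S,\qquad q_0\le\varepsilon^\kappa\text{ outside }F,\qquad\|q_1-q_0\|_\infty\le C\varepsilon^\kappa.$$
Moreover, for small $\varepsilon$,
$$\sqrt{q_1(z^*)}-\sqrt{q_0(z^*)}\ge\varepsilon^{\kappa/2}\left(\frac2{\sqrt{Z_1}}-\frac1{\sqrt{Z_0}}\right)\ge\frac{\varepsilon^{\kappa/2}}{2\sqrt N}.$$

*The two data distributions.* Let $y\in G\setminus S$. The linear form $f\mapsto-f(y)$ vanishes on the cone of non-negative $f\in V$ that are zero on $S$. By Farkas' lemma, it equals $\langle\beta_y,f\rangle$ on $V$ for some vector $\beta_y$ that is non-negative outside $S$. Put
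$$b=\sum_{y\in G\setminus S}(\beta_y+e_y)\in V^\perp.$$
Then $b\ge0$ outside $S$ and $b\ge1$ on $G\setminus S$. Since $\langle b,u\rangle=0$, also $b=0$ outside $G$.

Let $P_i=q_i+\varepsilon b/(2N\|b\|_\infty)$. Each $P_i$ sums to one, is at least $c\varepsilon$ on $G$, and equals $q_i$ outside $G$. Finally,
$$\mathrm{hel}^2(P_0,P_1)\le\sum_{z\in G}\frac{(q_0(z)-q_1(z))^2}{P_0(z)}+\sum_{z\notin G}\big(q_0(z)+q_1(z)\big)\le C\varepsilon^{2\kappa-1}.\qquad∎$$

*Proof of Theorem 1.*

**Part 1, upper bound.** Fix a round $t\le T$. Write $x=x_t$, $k=n_{t-1}(x)+1$, and $\eta=\sqrt{k+1}-\sqrt k\le1/(2\sqrt k)$. Then $W_t-W_{t-1}=(1+\eta U(x))e_x$.

Condition on $U(z)$ for all $z\ne x$. Let $f(s)=\ln p_w(x)$, where $w(x)=s$ and $w$ agrees with $W_{t-1}$ elsewhere. By Lemma 3, $f$ is non-decreasing. Since $\Lambda(W_{t-1})\ge\langle W_{t-1},\ln p_{W_t}\rangle$,
$$\Lambda(W_t)-\Lambda(W_{t-1})-\ln p_{W_{t-1}}(x)\le f(W_t(x))-f(W_{t-1}(x))+\eta U(x)f(W_t(x)). \tag{6}$$

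The variable $W_{t-1}(x)$ is uniform on $[a,a']=[k-\frac12\sqrt k,\ k+\frac12\sqrt k]$, and $W_{t-1}(x)\le W_t(x)\le W_{t-1}(x)+2$. With $\omega=f(a'+2)-f(a)$, we get
$$\mathbb E\big[f(W_t(x))-f(W_{t-1}(x))\big]\le\frac1{\sqrt k}\left(\int_{a'}^{a'+2}f-\int_a^{a+2}f\right)\le\frac{2\omega}{\sqrt k}.$$
Since $U(x)$ is centered,
$$\eta\,\mathbb E\big[U(x)f(W_t(x))\big]=\eta\,\mathbb E\big[U(x)\big(f(W_t(x))-f(a)\big)\big]\le\frac{\omega}{4\sqrt k}.$$

Apply Lemma 3(2) with base weight $a\ge k/2$, increment $\sqrt k+2\le3\sqrt k\le6a$, and total weight at most $\frac32(T+N)$. Uniformly in the conditioning,
$$\omega\le C\ln\big(1+T^{\kappa-1}k^{1/2-\kappa}\big).$$

Now take expectations in Eq. (6), sum over $t$, and use Eq. (2). Each pair $(x,k)$ occurs at most once. Also $\Lambda(W_0)\le0$, and $\mathbb E\Lambda(W_T)\ge\Lambda(n_T+\mathbf 1)$ by convexity. Together with Lemma 4, this gives
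$$\mathrm{regret}_T\le C\ln T+C\sum_{k=1}^Tk^{-1/2}\ln\big(1+T^{\kappa-1}k^{1/2-\kappa}\big).$$

If $\kappa=1$, the $k$th term is at most $1/k$. If $\kappa>1$, let $k_0=T^{(2\kappa-2)/(2\kappa-1)}$. The terms decrease in $k$, so the sum is at most
$$\sqrt{k_0}\int_0^\infty s^{-1/2}\ln\big(1+s^{1/2-\kappa}\big)\,ds=C\,T^{(\kappa-1)/(2\kappa-1)}.$$
The integral converges because $\kappa>1$.

**Part 2, upper bound.** If $\kappa>1$, output the geometric mean of the predictions $p_1,\dots,p_T$ of Algorithm 1. Eqs. (2) and (3) give the claim.

If $\kappa=1$, output $p_{n_T+\mathbf 1}$. We use a leave-one-out argument in the style of [6]. Let $n$ be the counts of $T+1$ samples and $w=n+\mathbf 1$. By exchangeability and the convexity of $\Lambda$, the expected excess is at most
$$\frac1{T+1}\,\mathbb E\left[\sum_{x:\,n(x)\ge1}n(x)\ln\frac{p_w(x)}{p_{w-e_x}(x)}+\Lambda(n)-\langle n,\ln p_w\rangle\right].$$
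By Lemma 3(2), each term of the sum is at most $C$. It remains to show that $\langle n,\ln p_w\rangle\ge\Lambda(n)-C$.

By the implicit function and envelope theorems, $\Lambda$ is smooth at every $y>0$, with gradient $\ln p_y$. Its Hessian $Q$ at $y$ is positive semidefinite. It satisfies $Qy=0$ by homogeneity, and $Q_{xx}\le C/y(x)$ by Lemma 3(2). For $g(s)=\langle n,\ln p_{n+s\mathbf 1}\rangle$, taking $y=n+s\mathbf 1$ gives
$$g'(s)=n^\top Q\mathbf 1=-s\,\mathbf 1^\top Q\mathbf 1\ge-sN\operatorname{tr}Q\ge-C.$$
Since $g(s)\ge\Lambda(n+s\mathbf 1)$, we have $\liminf_{s\downarrow0}g(s)\ge\Lambda(n)$. Hence $g(1)\ge\Lambda(n)-C$, as required.

**Parts 1 and 2, lower bounds.** We use Le Cam's two-point method. Suppose $\kappa>1$, and apply Lemma 5 with $\varepsilon=(c_0/T)^{1/(2\kappa-1)}$. For a small constant $c_0$, the laws of $T$ samples from $P_0$ and from $P_1$ have total variation distance at most $1/2$.

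For $p\in\mathcal E$, the function $\ln q_i-\ln p$ lies in $V$. Therefore
$$\mathrm{excess}(p;P_i)\ge\langle P_i,\ln q_i-\ln p\rangle=\mathrm{KL}(q_i\|p)\ge\mathrm{hel}^2(q_i,p).$$
The two excesses of any $p$ thus sum to at least $\frac12\mathrm{hel}^2(q_0,q_1)$. It follows that every possibly randomized proper estimator $\hat p$ using at most $T$ samples has
$$\sum_{i=0}^1\mathbb E_{P_i}\,\mathrm{excess}(\hat p;P_i)\ge\tfrac14\mathrm{hel}^2(q_0,q_1)\ge cT^{-\kappa/(2\kappa-1)}.$$
This is the lower bound in Part 2. Applying it to each $p_t$ and using Eq. (3) gives the lower bound in Part 1.

For $\kappa=1$ the lower bounds are classical. For Part 2, repeat the argument with $P_i=q_i$, two members of $\mathcal E$ at squared Hellinger distance $1/(4T)$.

For Part 1, every predictor has worst-case regret at least $\ln\sum_{x_1,\dots,x_T}\sup_{p\in\mathcal E}\prod_tp(x_t)$ [21]. Randomization does not help, by convexity of the loss. The family contains $\lfloor T^{1/3}\rfloor$ members at mutual distance at least $cT^{-1/3}$. For large $T$, the empirical distribution identifies each of them with probability at least $1/2$. The sum is therefore at least $\frac12\lfloor T^{1/3}\rfloor$.

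**Part 3.** Let $w_t=n_t+\alpha$ and $p_t=p_{w_{t-1}}$, and define
$$D_t=\Lambda(w_t)-\langle w_t,\ln p_t\rangle=\Lambda(w_t)-\Lambda(w_{t-1})-\ln p_t(x_t)\ge0.$$
Telescoping as in [2],
$$\mathrm{regret}_T=\sum_{t=1}^TD_t+\Lambda(\alpha)+\Lambda(n_T)-\Lambda(n_T+\alpha). \tag{7}$$

If round $t$ is the $k$th appearance of $x_t$, then $\Lambda(w_{t-1})\ge\langle w_{t-1},\ln p_{w_t}\rangle$ and Lemma 3(2) give
$$D_t\le\ln p_{w_t}(x_t)-\ln p_{w_{t-1}}(x_t)\le C\ln\big(1+T^{\kappa-1}k^{-\kappa}\big).$$
The sum over $k\le T$ is $O(\log T)$ if $\kappa=1$. By comparison with an integral, it is $O(T^{1-1/\kappa})$ if $\kappa>1$. With Lemma 4, this proves the upper bounds. The lower bound for $\kappa=1$ follows from Part 1.

Now let $\kappa>1$, and apply Lemma 5 with $\varepsilon=T^{-1/\kappa}$. Choose $x_t$ to maximize $tP_0(z)-n_{t-1}(z)$ over $z$. This maximum is positive, so by induction all entries of $tP_0-n_t$ exceed $-1$. They sum to zero, and hence $\|n_t-tP_0\|_\infty\le N$.

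Apply Lemma 2(2) with $\mu=tq_0$, $\mu'=\mu_{w_t}$ and $y=w_t-tP_0$. For $1\le t\le T$, it gives
$$\mu_{w_t}(z)\le T\varepsilon^\kappa+C\le C\qquad\text{whenever }h(z)\ne0. \tag{8}$$

Consider a round $t\ge2$ with $x_t=x$, and write $\mu=\mu_{w_{t-1}}$ and $M=|\mu|\ge t-1$. For $s\in[0,1]$, let $Z=\langle p_t,e^{sh}\rangle$, so that $p_te^{sh}/Z\in\mathcal E$. Eq. (8) implies $|\langle\mu,h\rangle|\le C$ and
$$\ln Z\le Z-1\le\frac{s\langle\mu,h\rangle+Cs^2}M.$$
By Eq. (1), $\langle w_t,h\rangle=\langle\mu,h\rangle+1$. Consequently,
$$D_t\ge s\langle w_t,h\rangle-(M+1)\ln Z\ge s-Cs^2-C/M.$$

Fixing a small $s$ gives $D_t\ge c$ whenever $x_t=x$ and $t$ exceeds a constant. There are at least $TP_0(x)-C\ge cT^{1-1/\kappa}-C$ such rounds. Eq. (7) and Lemma 4 complete the proof. ∎

### 4.1 Applications of Theorem 1

Two observations suffice to evaluate or bound the index in our examples.

**Lemma 6.**

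1. *If $G$ is a nonempty face and $V_G$ is the space of restrictions to $G$, then $\kappa(V_G)\le\kappa(V)$.*
2. *Suppose $\mathcal X$ is the disjoint union of sets $\mathcal X_+,\mathcal X_-$, each of size $D\ge2$, and $V=\{v:\sum_{\mathcal X_+}v=\sum_{\mathcal X_-}v\}$. Then $\kappa=D/2$.*

*Proof.* (1) Let $v\in V_G$ be non-negative, and extend it to a member of $V$. Add a large multiple of a non-negative member of $V$ with zero set $G$, so that the extension exceeds $\kappa(V)$ outside $G$. Its sublevel sets at $1$ and at $\kappa(V)$ are then those of $v$. For $S\subseteq G$, Definition 1 gives $\mathrm{face}_{V_G}(S)\subseteq G\cap\mathrm{face}_V(S)$ and $\mathrm{aff}_{V_G}(S)=G\cap\mathrm{aff}_V(S)$. The inclusion in Definition 2 therefore passes to $V_G$.

(2) Let $v\in V$ be non-negative and $S=\{v\le1\}$. Suppose $S$ misses a point on each side. The functions $e_z+e_{z'}$, with $z,z'\notin S$ on opposite sides, then show that $\mathrm{face}(S)=S$. Otherwise $S$ contains one side, so $v$ sums to at most $D$ on the other. At most one point then has $v>D/2$, and $\mathrm{aff}\{v\le D/2\}=\mathcal X$. Thus $\kappa\le D/2$.

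Conversely, let $v$ equal $1$ on $\mathcal X_-$, equal $D/2$ at two points $z,z'\in\mathcal X_+$, and vanish elsewhere. Then $\mathrm{face}\{v\le1\}=\mathcal X$, whereas $e_z-e_{z'}\in V$ vanishes on $\{v<D/2\}$. ∎

It matters that the set in part 1 is a face. The statistics of the independence model on a $D\times D$ table satisfy a minimal linear relation with $D$ points on each side, yet the next theorem shows that this model has $\kappa=1$.

**Hierarchical and graphical models.** Let $\mathcal X=\prod_{i=1}^d\mathcal X_i$, where each factor has at least two values. Let $\mathcal K$ be a downward closed collection of subsets of $[d]$ that contains all singletons. The *hierarchical model* of $\mathcal K$ takes $V$ to be the span of all functions that depend only on $x_I$ for some $I\in\mathcal K$.

The pairs in $\mathcal K$ form a graph. The model is *graphical* if every clique of this graph belongs to $\mathcal K$. It is *decomposable* if, in addition, the graph is chordal.

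**Theorem 2.** *A decomposable model has $\kappa=1$, and every other hierarchical model has $\kappa\ge2$. Hence the minimax regret is $\Theta(\log T)$ for decomposable models and $\Omega(T^{1/3})$ for all others.*

*Proof.* In a decomposable model, the variables can be ordered so that the earlier neighbors $\pi(i)$ of each $i$ form a clique. The family $\mathcal E$ then consists exactly of the positive distributions of the form $\prod_ip(x_i\mid x_{\pi(i)})$ [18]. Running Laplace's rule in each row of each conditional table is proper and has regret $O(\log T)$ [3]. Theorem 1 forces $\kappa=1$.

Next suppose that some clique is missing from $\mathcal K$. Take a minimal one $J$, of size $j\ge3$. Fix the variables outside $J$, and restrict those in $J$ to two values, labeled $0$ and $1$. This defines a face $G$, since indicators of single-variable events lie in $V$. The space $V_G$ is spanned by the functions of proper subsets of $J$, so
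$$V_G=\Big\{v:\sum_{x\in\{0,1\}^j}(-1)^{x_1+\dots+x_j}v(x)=0\Big\}.$$
Lemma 6 gives $\kappa\ge\kappa(V_G)=2^{j-2}\ge2$.

Finally, suppose the graph has a chordless cycle $1,\dots,\ell$ with $\ell\ge4$. Fix all other variables, restrict those on the cycle to two values, and impose $x_3=\dots=x_\ell$. This is a face, since indicators of disagreement along edges lie in $V$. Each member of $\mathcal K$ meets the cycle in at most a vertex or an edge. The restricted space is therefore that of all pairwise interactions among three bits, which is the case $j=3$ above. ∎

The computation of $\kappa(V_G)$ for $j=3$ and $j=4$ also gives the last two rows of the table in Section 3.2.

**Ising models.** Here $\mathcal X=\{0,1\}^d$, and $\mathcal K$ is generated by the vertices and edges of a graph. This model is decomposable exactly when the graph is chordal and triangle-free, that is, a forest.

For the complete graph with $d\ge2m+1$ and $m\ge2$, arrange the first $2m$ variables in a cycle. Consider the face on which the following non-negative function vanishes:
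$$\Big(\sum_{i\le2m}x_i-2\Big)^2+\sum_{\substack{i<j\le2m\\ \text{not adjacent on the cycle}}}x_ix_j+\sum_{i>2m+1}x_i.$$
Its points are pairs $(i,y)$, where $\{i,i+1\}$ is the occupied edge of the cycle and $y=x_{2m+1}$.

The restricted functions are $g(i)+y(\theta_i+\theta_{i+1})$, with $g$ and $\theta$ arbitrary. Since the cycle is even, these are exactly the functions with $\sum_{i,y}(-1)^{i+y}v(i,y)=0$. Lemma 6 gives $\kappa\ge m$. The minimax regret is therefore $\Omega(T^{(m-1)/(2m-1)})$, and the maximum likelihood rule has worst-case regret $\Omega(T^{1-1/m})$.

## Appendix A: Proofs of the Polyhedral Lemmas

*Proof of Lemma 1.* For each pair $S,F\subseteq\mathcal X$ with $\mathrm{face}(S)\not\subseteq\mathrm{aff}(F)$, consider the linear program
$$\max\{K:\ v\in V,\ v\ge0,\ v\le1\text{ on }S,\ v\ge K\text{ outside }F\}.$$
There is at least one such pair, namely $(\mathcal X,\emptyset)$. Every program is feasible, with $v=\mathbf 1$ and $K=1$.

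If a program were unbounded, a recession direction would give a non-negative $v\in V$ that vanishes on $S$ and is positive outside $F$. This would force $\mathrm{face}(S)\subseteq F$, a contradiction. Each program therefore attains its value. Let $K^*\ge1$ be the largest value.

Suppose the inclusion in Definition 2 fails for some $v$ and $K$. Then the program for $S=\{v\le1\}$ and $F=\{v\le K\}$ has value strictly greater than $K$. Hence the inclusion holds for $K=K^*$.

Conversely, an optimal $v$ for a program of value $K^*$ has $S\subseteq\{v\le1\}$ and $\{v<K^*\}\subseteq F$. It follows that $\mathrm{face}\{v\le1\}\not\subseteq\mathrm{aff}\{v<K^*\}$, so the inclusion fails for every $K<K^*$. Thus $\kappa=K^*$, and this $v$ is the required function. ∎

*Proof of Lemma 2.* We use Hoffman's bound [15] in the following form. For every matrix $A$ there is a constant $H_A$ such that, whenever $\mathcal P=\{u:Au\le b\}$ is nonempty,
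$$\mathrm{dist}_\infty(u,\mathcal P)\le H_A\|(Au-b)_+\|_\infty\qquad\text{for all }u.$$
Equations are treated as pairs of inequalities. Each part below involves finitely many systems or choices, so one constant $H$ serves them all.

(1) Apply the bound to the system $u\in V$, $u|_S=0$. It shows that $v$ is within distance $H\max_{z\in S}|v(z)|$ of a solution. Every solution vanishes at $x$.

(2) This part is a finite-difference form of the bound on weighted projections in [22, 23]. Let the rows of a fixed matrix $A$ span $V$, and put $\delta=\ln\mu'-\ln\mu\in V$. Consider the system
$$Au=0,\qquad u(z)\ge0\text{ where }\delta(z)\ge0,\qquad u(z)\le0\text{ where }\delta(z)\le0.$$
A solution vanishes wherever $\delta=0$. It also vanishes elsewhere, because $0=\langle u,\delta\rangle$ is a sum of non-negative terms. The solution set is therefore $\{0\}$.

The vector $\mu'-\mu$ satisfies the sign constraints, and $A(\mu'-\mu)=Ay$. Since the system depends only on the sign pattern of $\delta$, Hoffman's bound gives the claim.

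(3) For each pair $(S,x)$ with $x\notin\mathrm{face}(S)$, fix a non-negative $u\in V$ that vanishes on $S$ and has $u(x)=1$. Take $H$ at least as large as all the sums $|u|$. If the claim failed for $S=\{\mu_w\ge w(x)/H\}$, Eq. (1) would give
$$w(x)\le\langle w,u\rangle=\langle\mu_w,u\rangle<|u|\,w(x)/H\le w(x),$$
a contradiction. ∎
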